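\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}

\title{Sequential Testing of Two Simple Hypotheses with Control Variables: a Sharp Analogue of the Wald--Wolfowitz Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two simple hypotheses are tested sequentially, and before each observation the experimenter selects a control that determines its distribution. Let $N_0$ and $N_1$ be the least average sample numbers under the two hypotheses, for given bounds on the error probabilities. Without control, Wald's test minimizes both average sample numbers at once. With control this may be impossible, and we determine the worst-case loss.

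For any set of controls and any error bounds, one procedure within these bounds has average sample numbers at most $n_0$ and $n_1$ whenever $N_0/n_0+N_1/n_1<1$. For finitely many controls equality is allowed, so both minima are reached within a factor of $2$. This region of factors cannot be enlarged, even for two Bernoulli controls. We also prove an additive bound, logarithmic in $N_i$, and identify its best coefficient. Along the way we characterize the optimal procedures for all error bounds, and show that the stopping constants determine the optimal control.
\end{abstract}

\section{Introduction. Statement of the Problem.}

Consider an experiment carried out in stages. At each stage a control $x$ is selected from a measurable space $\cX$, and a response $Y$ is observed. Under the hypothesis $H_i$, $i=0,1$, the response has a jointly measurable density $f_i(y|x)$ with respect to a $\sigma$-finite measure $\mu$. We omit the arguments of $f_i$ in integrals. A control $x$ is \emph{informative} if
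\[
\gamma_x=\int\sqrt{f_0f_1}\,d\mu<1 .
\]
Our only standing assumption on the model is that an informative control exists.

Let $U$ be a uniform random variable used for randomization, and let $\cF_n=\sigma(U,Y_1,\dots,Y_n)$. A \emph{procedure} $\delta$ consists of measurable control rules $X_{n+1}=\chi_{n+1}(U,Y_1,\dots,Y_n)$, $n\ge0$, a stopping time $\tau\in\{1,2,\dots,\infty\}$, and an $\cF_\tau$-measurable index $d\in\{0,1\}$ of the accepted hypothesis. Under $P_i$, given $\cF_n$, the response $Y_{n+1}$ has density $f_i(\cdot|X_{n+1})$. This is the model of Novikov \cite{Nov}, except that the controls may also be randomized. The likelihood ratio is
\[
Z_0=1,\qquad Z_n=\prod_{j=1}^n\frac{f_1(Y_j|X_j)}{f_0(Y_j|X_j)}\in[0,\infty],
\]
and the error probabilities are
\[
\alpha(\delta)=P_0(\tau<\infty,\,d=1),\qquad \beta(\delta)=P_1(\tau<\infty,\,d=0).
\]
Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. Let $\Delta(\alpha,\beta)$ be the class of procedures with $\alpha(\delta)\le\alpha$ and $\beta(\delta)\le\beta$, and put
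\[
N_i=\inf_{\delta\in\Delta(\alpha,\beta)}E_i\tau,\qquad i=0,1.
\]

If there is only one control, a sequential probability ratio test (SPRT) attains both $N_0$ and $N_1$ at its own error probabilities \cite{WW,BW}. For general controls, the main result of \cite{Nov} (Theorems 6.1 and 7.1) characterizes the procedures attaining $N_0$, provided that $(\alpha,\beta)$ are the error probabilities of a minimizer of a Lagrange function. It gives no bound on $E_1\tau$. Related Lagrangian constructions appear in \cite{Nov2,LLWL,FSP}. Optimality under both hypotheses is known in an asymptotic sense, for a fixed model and vanishing error probabilities, from the work of Chernoff \cite{Che} and its successors \cite{Kee,LL,PV,NJ,PC}. We know of no earlier comparison with both $N_0$ and $N_1$ that holds for every model and every $(\alpha,\beta)$.

Our main result is such a comparison. If
\begin{equation}\label{main}
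\frac{N_0}{n_0}+\frac{N_1}{n_1}\le1,
\end{equation}
then some $\delta\in\Delta(\alpha,\beta)$ has $E_0\tau\le n_0$ and $E_1\tau\le n_1$. A compactness condition is needed only for the case of equality. In particular, for finite $\cX$ one procedure satisfies
\[
E_0\tau\le2N_0\quad\text{and}\quad E_1\tau\le 2N_1 .
\]
The error bounds are kept exactly. By contrast, alternating between two optimal procedures and following the first to stop guarantees only the bounds $2\alpha$ and $2\beta$.

In Section \ref{s2}, we show that Lagrange multipliers exist for all $(\alpha,\beta)$.

In Section \ref{s3}, we obtain the characterization of \cite{Nov} for weighted average sample numbers, without its attainment and measurability assumptions.

In Section \ref{s4}, we answer two questions on the stopping constants raised in \cite[Remark 6.2]{Nov}.

In Section \ref{s5}, we solve the conditional problem for all $(\alpha,\beta)$.

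In Section \ref{s6}, we prove the main result (Theorem \ref{tmain}) and its additive counterpart (Theorem \ref{tadd}).

In Section \ref{s7}, we show that both are sharp.

\section{Reduction to a Problem without Constraints}\label{s2}

For nonnegative weights $\pi=(\pi_0,\pi_1)\ne(0,0)$ let
\[
K_\pi(\delta)=\pi_0E_0\tau+\pi_1E_1\tau,\qquad K_\pi^*=\inf_{\delta\in\Delta(\alpha,\beta)}K_\pi(\delta),
\]
with $0\cdot\infty=0$. For multipliers $\lambda_0,\lambda_1\ge0$ let
\[
L(\delta)=K_\pi(\delta)+\lambda_0\alpha(\delta)+\lambda_1\beta(\delta).
\]
The first step is standard convex duality.

\begin{Theorem}\label{tmult}
For every $\pi$ there are $\lambda_0,\lambda_1\ge0$ such that
\begin{equation}\label{dual}
K_\pi^*=\inf_\delta L(\delta)-\lambda_0\alpha-\lambda_1\beta .
\end{equation}
\end{Theorem}

\begin{proof}
Regard $K_\pi^*$ as a function of the error bounds on $[0,\infty)^2$. It is nonincreasing. It is convex, because procedures can be mixed by means of $U$. It is finite on $(0,\infty)^2$, because $n$ uses of an informative control $x$ give a test with both error probabilities at most $\gamma_x^n$. So it has a subgradient $(-\lambda_0,-\lambda_1)$ at $(\alpha,\beta)$, with $\lambda_i\ge0$. For every $\delta$,
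\[
K_\pi(\delta)\ge K_\pi^*-\lambda_0(\alpha(\delta)-\alpha)-\lambda_1(\beta(\delta)-\beta).
\]
This gives ``$\le$'' in (\ref{dual}). The reverse inequality follows on restricting the infimum to $\Delta(\alpha,\beta)$.
\end{proof}

To attain infima we shall use the following condition.

\medskip\noindent
\textbf{(C)} $\cX$ is a compact metric space, and the image $m_x$ of the measure $(f_0+f_1)\,d\mu$ under the map $y\mapsto f_1/(f_0+f_1)\in[0,1]$ is weakly continuous in $x$.
\medskip

It holds if $\cX$ is finite. By Scheff\'e's lemma it also holds if $\cX$ is compact metric and both densities are continuous in $x$. The next lemma is the usual compactness argument for policies (cf.\ \cite{Sch}).

\begin{Lemma}\label{lcomp}
Under (C), for every sequence of procedures there are a subsequence and a procedure $\delta$ such that each of $E_0\tau$, $E_1\tau$, $\alpha(\delta)$, $\beta(\delta)$ is at most the lower limit of the same quantity along the subsequence.
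\end{Lemma}

\begin{proof}
Add to $\cX$ three isolated points: ``accept $H_0$'', ``accept $H_1$'' and ``idle''. Record a procedure as $(p_n,a_n)_{n\ge0}$, where $p_n=Z_{n\wedge\tau}/(1+Z_{n\wedge\tau})\in[0,1]$, and $a_n$ is $X_{n+1}$ for $n<\tau$, the decision for $n=\tau$, and ``idle'' for $n>\tau$. Records lie in a compact metrizable space. Let $E$ denote expectation under $(P_0+P_1)/2$. For continuous $F$ and $\varphi$,
\begin{equation}\label{markov}
E\big[F(p_0,a_0,\dots,p_n,a_n)\,\{\varphi(p_{n+1})-Q\varphi(p_n,a_n)\}\big]=0,
\end{equation}
where $Q\varphi(p,a)=\varphi(p)$ for $a\notin\cX$, and
\[
Q\varphi(p,x)=\int v\,\varphi(pw/v)\,m_x(dw),\qquad v=pw+(1-p)(1-w).
\]
The integrand, taken as $0$ when $v=0$, is continuous in $(p,w)$. Hence $Q\varphi$ is continuous.

Take a weakly convergent subsequence of the laws of the records. The limit law satisfies (\ref{markov}). It also retains the closed restrictions that $p_0=1/2$, that $a_0\in\cX$, and that $a_{n+1}$ is ``idle'' exactly when $a_n\notin\cX$. It is therefore the law of the record of a procedure: use $U$ to draw each $a_n$ from its conditional distribution, under the limit law, given $p_0,a_0,\dots,p_n$. Finally,
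\[
E_1\tau=\sum_{n\ge0}E[2p_n;\,a_n\in\cX],\qquad
\beta(\delta)=\sum_{n\ge0}E[2p_n;\,a_n=\text{``accept $H_0$''}],
\]
and similarly for $E_0\tau$ and $\alpha(\delta)$, with $1-p_n$ in place of $p_n$. Each term is weakly continuous, so Fatou's lemma completes the proof.
\end{proof}

\section{Likelihood Ratio Form of the Minimizers}\label{s3}

For a nonnegative, nondecreasing, concave function $h$ on $[0,\infty)$ put
\[
T_xh(z)=\int_{\{f_0>0\}}f_0\,h(zf_1/f_0)\,d\mu,\qquad Th=\inf_xT_xh,
\]
\[
D_xh=h-T_xh,\qquad Dh=h-Th=\sup_xD_xh .
\]
Both $T_xh$ and $Th$ are nonnegative, nondecreasing and concave, and $D_xh\ge0$ by Jensen's inequality.

Let $\cH$ be the class of such $h$ that are bounded by a multiple of $\min\{1,z\}$. Its members are continuous, and $T_x$ and $T$ map $\cH$ into itself. Each $h\in\cH$ has the form
\begin{equation}\label{rep}
h(z)=\int_{(0,\infty)}\min\{z,u\}\,\kappa(du),
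\end{equation}
where $\kappa=-h''$ is a positive measure, $\int d\kappa=h'(0)$ and $\int u\,\kappa(du)=h(\infty)$. The \emph{part} of $h$ on a Borel set is the function obtained by restricting $\kappa$ to that set. If $\tilde h$ is a part of $h$, then $h-\tilde h\in\cH$, and so
\begin{equation}\label{part}
D\tilde h\le Dh .
\end{equation}

Given the weights and the multipliers, let
\[
c(z)=\pi_0+\pi_1z,\qquad g(z)=\min\{\lambda_0,\lambda_1z\},
\]
and define $\rho_0=g$, $\rho_{j+1}=\min\{g,c+T\rho_j\}$. These functions belong to $\cH$ and decrease to some $\rho\in\cH$. The infima over $j$ and $x$ commute, so $T\rho_j$ decreases to $R=T\rho$, and
\begin{equation}\label{bell}
\rho=\min\{g,\,c+R\}.
\end{equation}
In particular $D\rho\le c$.

For $G\in\cF_n$ we have $P_1(G)=E_0[Z_n;G]+P_1(G,Z_n=\infty)$. Consequently,
\begin{equation}\label{Lrep}
L(\delta)=c(1)+E_0\sum_{1\le n<\tau}c(Z_n)+E_0[\ell;\tau<\infty]+S,
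\end{equation}
where $\ell=\lambda_0d+\lambda_1Z_\tau(1-d)$ and
\[
S=\pi_1\sum_{n\ge1}P_1(\tau>n,\,Z_n=\infty)+\lambda_1P_1(\tau<\infty,\,Z_\tau=\infty,\,d=0).
\]
The term $S$ vanishes if the procedure stops and accepts $H_1$ as soon as $Z_n=\infty$.

\begin{Lemma}\label{llow}
If $h\in\cH$, $h\le g$ and $Dh\le c$, then $L(\delta)\ge c(1)+Th(1)$ for every $\delta$.
\end{Lemma}

\begin{proof}
Since $E_0[h(Z_{n+1})|\cF_n]=T_{X_{n+1}}h(Z_n)$, for every $m\ge1$
\begin{equation}\label{dynkin}
E_0T_{X_1}h(1)=E_0h(Z_{\tau\wedge m})+E_0\sum_{1\le n<\tau\wedge m}D_{X_{n+1}}h(Z_n).
\end{equation}
We may assume $K_\pi(\delta)<\infty$. Then $\tau$ is almost surely finite under at least one hypothesis, so
\[
E_0[h(Z_m);\tau>m]\le\min\{\lambda_0P_0(\tau>m),\,\lambda_1P_1(\tau>m)\}\to0 .
\]
Letting $m\to\infty$ in (\ref{dynkin}) and using (\ref{Lrep}), we obtain
\begin{equation}\label{gap}
\begin{split}
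L(\delta)-c(1)-Th(1)={}&E_0[T_{X_1}h(1)-Th(1)]\\
&+E_0\sum_{1\le n<\tau}(c-D_{X_{n+1}}h)(Z_n)\\
&+E_0[\ell-h(Z_\tau);\tau<\infty]+S .
\end{split}
\end{equation}
All four terms are nonnegative, the third because $\ell\ge g(Z_\tau)$.
\end{proof}

\begin{Theorem}\label{tlag}
We have $\inf_\delta L(\delta)=c(1)+R(1)$. A procedure attains this value if and only if $S=0$ and, $P_0$-almost surely,
\begin{enumerate}
\item[(i)] $T_{X_{n+1}}\rho(Z_n)=R(Z_n)$ on $\{\tau>n\}$, for $n\ge0$;
\item[(ii)] $(c+R)(Z_n)\le g(Z_n)$ on $\{\tau>n\}$ and $(c+R)(Z_n)\ge g(Z_n)$ on $\{\tau=n\}$, for $n\ge1$;
\item[(iii)] on $\{\tau<\infty\}$, $d=1$ if $\lambda_1Z_\tau>\lambda_0$ and $d=0$ if $\lambda_1Z_\tau<\lambda_0$.
\end{enumerate}
\end{Theorem}

\begin{proof}
The lower bound is Lemma \ref{llow} with $h=\rho$.

For the upper bound, fix $\varepsilon>0$ and $m\ge0$. The open sets $\{T_x\rho_j<T\rho_j+\varepsilon\}$, $x\in\cX$, cover $[0,\infty)$. A countable subcover gives a measurable map $\xi_j$ with $T_{\xi_j(z)}\rho_j(z)<T\rho_j(z)+\varepsilon$ for all $z$. Use the controls $X_{n+1}=\xi_{m-n}(Z_n)$. Stop at the first $n\ge1$ with $Z_n=\infty$ or $\rho_{m+1-n}(Z_n)=g(Z_n)$. Take $d=1$ if $Z_\tau=\infty$, and otherwise decide as in (iii). Then $\tau\le m+1$ and $S=0$. For $n\ge1$, on $\{\tau>n\}$,
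\[
\rho_{m+1-n}(Z_n)\ge c(Z_n)+E_0[\rho_{m-n}(Z_{n+1})|\cF_n]-\varepsilon .
\]
Summation and (\ref{Lrep}) give $L(\delta)\le c(1)+T\rho_m(1)+(m+1)\varepsilon$. Let $\varepsilon\to0$ and then $m\to\infty$.

If $K_\pi(\delta)<\infty$, the stated conditions say exactly that all terms in (\ref{gap}) vanish for $h=\rho$. This follows from (\ref{bell}) and the decompositions into nonnegative summands
\[
c-D_x\rho=(T_x\rho-R)+(c+R-\rho),\qquad \ell-\rho=(\ell-g)+(g-\rho).
\]
A minimizer certainly has $K_\pi(\delta)<\infty$. So does a procedure satisfying the conditions, since (\ref{dynkin}) then gives $E_0\sum_{1\le n<\tau}c(Z_n)\le\rho(1)$.
\end{proof}

\begin{Remark}
For $\pi=(1,0)$, conditions (i) and (ii) are those of \cite[Theorem 6.1]{Nov}. The extension to weights is indicated in \cite[Remark 6.3]{Nov}.
\end{Remark}

\section{Stopping Constants and Optimal Control}\label{s4}

For $0<A\le B<\infty$, let $\cH_{A,B}$ consist of the $h\in\cH$ that are linear on $[0,A]$ and constant on $[B,\infty)$. Equivalently, the measure in (\ref{rep}) is concentrated on $[A,B]$. The following comparison principle will be used here and in Section \ref{s6}.

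\begin{Lemma}\label{lmax}
Let $h\in\cH_{A,B}$, and let $k$ be nonnegative, nondecreasing and concave on $[0,\infty)$. If $Dh\le c\le Dk$ on $[A,B]$, then $h\le k$ everywhere.
\end{Lemma}

\begin{proof}
Put $e=h-k$. Then $e(z)\le(z/A)e(A)$ for $z\le A$, and $e(z)\le e(B)$ for $z\ge B$. Hence, if $e$ is positive somewhere, $e(z)/\sqrt z$ attains its maximum $M>0$ over $z>0$ at some $z_0\in[A,B]$. Integrating the bound $e(z)\le M\sqrt z$ gives
\begin{equation}\label{strict}
D_xh(z_0)-D_xk(z_0)\ge M\sqrt{z_0}\,(1-\gamma_x)\quad\text{for all }x.
\end{equation}
On the other hand, $k(tz_0)\ge\min\{1,t\}k(z_0)$ for $t\ge0$. By the Cauchy--Schwarz inequality,
\[
D_xk(z_0)\le k(z_0)\cdot\tfrac12\int|f_0-f_1|\,d\mu\le k(z_0)\sqrt{1-\gamma_x^2}.
\]
Choose $x_j$ with $D_{x_j}k(z_0)\to Dk(z_0)$. This limit is finite, and is at least $c(z_0)>0$, so $\limsup\gamma_{x_j}<1$. Now (\ref{strict}) gives $Dh(z_0)>Dk(z_0)$, a contradiction.
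\end{proof}

It was left open in \cite[Remark 6.2]{Nov} how the optimal control is related to the stopping constants. It can be computed from them by a recursion that involves no multipliers.

\begin{Theorem}\label{tAB}
Fix $\pi$ and $0<A<B<\infty$. The functions
\[
h_0=0,\qquad h_{j+1}(z)=\min\{zv_j(A)/A,\ v_j(z),\ v_j(B)\},\quad v_j=c+Th_j,
\]
increase to the unique $h\in\cH_{A,B}$ with $Dh=c$ on $[A,B]$. The multipliers $\lambda_0=h(B)$, $\lambda_1=h(A)/A$ are the only ones for which
\begin{equation}\label{AB}
\begin{gathered}
\lambda_1A\le\lambda_0\le\lambda_1B,\\
c+R\le g\ \text{ on }[A,B],\qquad c+R\ge g\ \text{ outside }(A,B),
\end{gathered}
\end{equation}
and for them $\rho=h$.

Suppose a procedure chooses $X_{n+1}$ to minimize $T_xh(Z_n)$, stops at the first $n\ge1$ with $Z_n\notin(A,B)$, and accepts $H_1$ exactly when $Z_\tau\ge B$. Then it minimizes $K_\pi$ among all procedures with no larger error probabilities.
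\end{Theorem}

\begin{proof}
Since $v_j$ is nonnegative, nondecreasing and concave, $h_{j+1}$ belongs to $\cH_{A,B}$ and equals $v_j$ on $[A,B]$. The recursion preserves order, so $h_j\le h_{j+1}\le c+Th_j$. Thus $Dh_j\le c$.

For $k(z)=M\sqrt z$ we have $D_xk=(1-\gamma_x)k$, so $Dk\ge c$ on $[A,B]$ if $M$ is large. By Lemma \ref{lmax}, $h_j\le k$ for all $j$. Hence $h_j$ increases to some $h\in\cH_{A,B}$, uniformly by Dini's theorem. In the limit, $Dh=c$ on $[A,B]$, and $h=\min\{g,c+Th\}$ for the stated multipliers. Uniqueness of $h$ follows from Lemma \ref{lmax}.

By induction $h\le\rho_j$, so $h\le\rho\le g$. As $h=g$ outside $(A,B)$, we get $\rho\in\cH_{A,B}$. Lemma \ref{lmax} now gives $\rho\le h$. So $\rho=h$, and (\ref{AB}) follows. Conversely, (\ref{AB}) implies that $\rho\in\cH_{A,B}$, that $D\rho=c$ on $[A,B]$, and that $\rho(A)=\lambda_1A$ and $\rho(B)=\lambda_0$. This forces $\rho=h$ and determines the multipliers.

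The procedure described minimizes $L$ by Theorem \ref{tlag}, which gives the last assertion.
\end{proof}

\begin{Remark}
The idea of fitting multipliers to given $A$ and $B$ goes back to \cite{WW}. With one control the procedure in Theorem \ref{tAB} does not depend on $\pi$, and we recover the optimality of the SPRT under both hypotheses. With several controls, the optimal control may depend on $\pi$.
\end{Remark}

\begin{Remark}\label{rq}
Let $\pi=(1,0)$ and $\lambda_0,\lambda_1>0$. The other question in \cite[Remark 6.2]{Nov} is whether $1+R(\infty)>\lambda_0$ always holds; this is the condition used there to obtain a finite upper stopping constant. Put $q(t)=\sup_x\int(f_0-tf_1)^+d\mu$ and $q=\lim_{t\to\infty}q(t)$. Then
\[
1+R(\infty)>\lambda_0\quad\text{if and only if}\quad q\lambda_0<1 .
\]
Indeed, (\ref{rep}) for $\rho$ gives
\[
\rho(\infty)-R(z)=\sup_x\iint(uf_0-zf_1)^+\,d\mu\,\kappa(du).
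\]
For any $\varepsilon>0$ this lies between $q(z/\varepsilon)\int_{[\varepsilon,\infty)}u\,\kappa(du)$ and $\int u\,q(z/u)\,\kappa(du)$. Hence $R(\infty)=(1-q)\rho(\infty)$. The claim now follows from $\rho(\infty)=\min\{\lambda_0,1+R(\infty)\}$.

If (C) holds and $f_1>0$ wherever $f_0>0$, then $q=0$ by Dini's theorem, and the answer is always affirmative. For experiments without control, this sufficient condition and an example of failure are given in \cite[Section 5]{NP}.
\end{Remark}

\section{Solution of the Conditional Problem}\label{s5}

For $h\in\cH$ define the linear functional
\begin{equation}\label{Lam}
\Lambda(h)=h(1)-\alpha h(\infty)-\beta h'(0)=\int(\min\{1,u\}-\alpha u-\beta)\,\kappa(du).
\end{equation}
Let $A_*=\beta/(1-\alpha)$ and $B_*=(1-\beta)/\alpha$ be Wald's constants, so that $A_*<1<B_*$. From now on, $\rho$ is the function of Section \ref{s3} for the multipliers of Theorem \ref{tmult}.

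\begin{Theorem}\label{tcond}
For every $\pi$ the following hold.
\begin{enumerate}
\item[(a)] $K_\pi^*=\max\{\Lambda(h)+c(1)-Dh(1):\ h\in\cH,\ Dh\le c\}$, and the maximum is attained at $h=\rho$.
\item[(b)] $\rho\in\cH_{A_*,B_*}$, and $\{c+R<g\}$ is an open, possibly empty, subinterval of $(A_*,B_*)$.
\item[(c)] A procedure $\delta\in\Delta(\alpha,\beta)$ attains $K_\pi^*$ if and only if it satisfies the conditions of Theorem \ref{tlag} and $\lambda_0(\alpha-\alpha(\delta))=\lambda_1(\beta-\beta(\delta))=0$. Under (C) such a procedure exists.
\end{enumerate}
\end{Theorem}

\begin{proof}
(a) Let $h\in\cH$ and $Dh\le c$. Lemma \ref{llow}, with the multipliers $h(\infty)$ and $h'(0)$, gives $K_\pi^*\ge\Lambda(h)+c(1)-Dh(1)$. Since $\rho(\infty)\le\lambda_0$ and $\rho'(0)\le\lambda_1$, Theorems \ref{tmult} and \ref{tlag} give
\[
K_\pi^*=c(1)+R(1)-\lambda_0\alpha-\lambda_1\beta\le\Lambda(\rho)+c(1)-D\rho(1).
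\]
So equality holds here. This proves (a), and also shows that $\rho(\infty)=\lambda_0$ and $\rho'(0)=\lambda_1$.

(b) Let $\kappa$ represent $\rho$. The integrand in (\ref{Lam}) is negative outside $[A_*,B_*]$. If $\kappa$ had mass there, the part of $\rho$ on $[A_*,B_*]$ would, by (\ref{part}), give a larger value in (a). Hence $\rho\in\cH_{A_*,B_*}$. By (\ref{rep}), $\rho(z)<g(z)$ exactly when $\kappa$ has mass both in $(0,z)$ and in $(z,\infty)$. This proves (b).

(c) By (\ref{dual}),
\[
K_\pi(\delta)-K_\pi^*=[L(\delta)-\inf L]+\lambda_0(\alpha-\alpha(\delta))+\lambda_1(\beta-\beta(\delta)),
\]
and all three terms are nonnegative. Existence follows from Lemma \ref{lcomp}.
\end{proof}

\begin{Remark}
A linear programming formula of the kind in (a) was obtained by Fau\ss{} and Zoubir \cite{FZ} for experiments without control and with continuously distributed likelihood ratios. By (b), the one-sided case $1+R(\infty)<\lambda_0$ of \cite[Remark 6.2]{Nov} never arises from positive error bounds, whatever the model.
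\end{Remark}

\section{Optimality under Both Hypotheses}\label{s6}

The key observation is that a function admissible in Theorem \ref{tcond}(a) splits into two parts, each admissible for a problem in which only one hypothesis has positive weight.

\begin{Lemma}\label{lsplit}
Let $h\in\cH$, $Dh\le c$ and $s>0$. Let $h_0$ be a part of $h$ on a subset of $(0,s]$, and $h_1$ a part of $h$ on a subset of $[s,\infty)$. Then for all $z\ge0$
\begin{equation}\label{split}
Dh_0(z)\le c(s),\qquad Dh_1(z)\le z\,c(s)/s .
\end{equation}
Moreover,
\begin{equation}\label{split2}
\begin{split}
c(s)N_0&\ge\Lambda(h_0)+[c(s)-Dh_0(1)],\\
c(s)N_1/s&\ge\Lambda(h_1)+[c(s)/s-Dh_1(1)],
\end{split}
\end{equation}
and both brackets are nonnegative.
\end{Lemma}

\begin{proof}
By (\ref{part}), $Dh_i\le c$. This gives the first bound in (\ref{split}) for $z\le s$, and the second for $z\ge s$.

On $[s,\infty)$ the function $h_0$ is constant and $Th_0$ is nondecreasing. So $Dh_0(z)\le Dh_0(s)\le c(s)$ there. On $[0,s]$ the function $h_1$ is linear, and $Th_1(z)\ge(z/s)Th_1(s)$ by concavity. So $Dh_1(z)\le(z/s)Dh_1(s)\le zc(s)/s$ there.

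For (\ref{split2}), apply Theorem \ref{tcond}(a) to $h_0$ with the weights $(c(s),0)$, and to $h_1$ with the weights $(0,c(s)/s)$. The brackets are nonnegative by (\ref{split}) at $z=1$.
\end{proof}

Let $\cA$ be the set of $(n_0,n_1)\in\mathbb R^2$ such that some $\delta\in\Delta(\alpha,\beta)$ has $E_0\tau\le n_0$ and $E_1\tau\le n_1$. It is a nonempty convex subset of the positive quadrant, and with each point it contains all coordinatewise larger points. Under (C) it is closed, by Lemma \ref{lcomp}.

\begin{Lemma}\label{lsep}
If $K_\pi^*\le\pi_0n_0+\pi_1n_1$ for all $\pi_0,\pi_1>0$, then $(n_0,n_1)$ lies in the closure $\bar\cA$. Every point that is strictly larger in both coordinates then lies in $\cA$.
\end{Lemma}

\begin{proof}
If $n=(n_0,n_1)\notin\bar\cA$, separation gives $\pi\ne0$ with $\pi\cdot n<\inf_{v\in\cA}\pi\cdot v$, and necessarily $\pi_0,\pi_1\ge0$. The inequality persists when a small positive number is added to both weights. For positive weights its right-hand side is $K_\pi^*$, a contradiction. The last assertion is immediate.
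\end{proof}

\begin{Theorem}\label{tmain}
Let $0<n_0,n_1<\infty$ satisfy (\ref{main}). Suppose that the inequality is strict or that (C) holds. Then there is $\delta\in\Delta(\alpha,\beta)$ with
\[
E_0\tau\le n_0\quad\text{and}\quad E_1\tau\le n_1 .
\]
Under (C), $\delta$ can be chosen among the procedures of Theorem \ref{tcond}(c), for suitable weights.
\end{Theorem}

\begin{proof}
Fix $s>0$ and $\pi$. Let $h_0$ and $h_1$ be the parts of $\rho$ on $(0,s]$ and on $(s,\infty)$. If $s\ge1$, then $c(s)\ge c(1)$. If $s\le1$, then $c(s)/s\ge c(1)$. So, by (\ref{part}), one of the brackets in (\ref{split2}) is at least $c(1)-D\rho(1)$, and the other is nonnegative. Adding the two inequalities and using Theorem \ref{tcond}(a), we get
\[
\begin{split}
K_\pi^*&=\Lambda(h_0)+\Lambda(h_1)+c(1)-D\rho(1)\\
&\le c(s)(N_0+N_1/s)=\pi_0(N_0+N_1/s)+\pi_1(sN_0+N_1).
\end{split}
\]
Since $\pi$ is arbitrary, Lemma \ref{lsep} gives
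\begin{equation}\label{curve}
(N_0+N_1/s,\ sN_0+N_1)\in\bar\cA\quad\text{for every }s>0 .
\end{equation}
For $s=n_1/n_0$ this point equals $(N_0/n_0+N_1/n_1)\,(n_0,n_1)$. The first assertion follows.

Under (C), let $\theta\le1$ be the least number with $\theta(n_0,n_1)\in\cA$, and let $\delta$ be a corresponding procedure. This is a boundary point of $\cA$, so it minimizes $\pi\cdot v$ over $v\in\cA$ for some nonnegative $\pi\ne0$. The minimum equals $K_\pi^*$. This is clear if both weights are positive, and otherwise follows from (\ref{curve}) with $s\to\infty$ or $s\to0$. Hence $\delta$ attains $K_\pi^*$.
\end{proof}

\begin{Remark}
For $s=B_*$ we have $h_1=0$ by Theorem \ref{tcond}(b). The first inequality in (\ref{split2}) alone then gives $K_\pi^*\le c(B_*)N_0$. So under (C) the problem of minimizing $E_0\tau$ always has an exact solution with $E_1\tau\le B_*N_0<\infty$.
\end{Remark}

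When $N_0$ and $N_1$ are large, the loss can be much smaller than a factor of $2$. Fix any informative control $x$, with response distributions $F_0$ and $F_1$. Write $\KL$ for the Kullback--Leibler divergence, and put
\[
I_i=\KL(F_i\,\|\,F_{1-i}),\qquad J_i(r)=\KL\Big(F_i\,\Big\|\,\frac{F_i+rF_{1-i}}{1+r}\Big),\quad r>0 .
\]
We have $0<J_i(r)\le\ln(1+r)$. By convexity and lower semicontinuity of the divergence, $J_i(r)$ is nondecreasing in $r$ and tends to $I_i\in(0,\infty]$ as $r\to\infty$.

\begin{Theorem}\label{tadd}
For every $r>0$ there is $\delta\in\Delta(\alpha,\beta)$ with
\[
E_i\tau\le N_i+\frac{\ln(1+rN_i)}{J_i(r)}+3\qquad\text{for both }i=0,1 .
\]
\end{Theorem}

\begin{proof}
Let $A=1/N_0$ and $B=N_1$, so that $A\le1\le B$. Fix $\pi$. Let $h_0$, $h_1$ and $h_2$ be the parts of $\rho$ on $(0,A)$, $(B,\infty)$ and $[A,B]$, respectively. Lemma \ref{lsplit}, with $s=A$ and with $s=B$, gives
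\[
\Lambda(h_0)\le\pi_0N_0+\pi_1,\qquad \Lambda(h_1)\le\pi_0+\pi_1N_1 .
\]
To bound $h_2$, take $k_0(z)=\ln(1+rz/A)$ and $k_1(z)=z\ln(1+rB/z)$, with $k_1(0)=0$. Both are nonnegative, nondecreasing and concave. Substitution in the definition of $D_x$ gives
\[
D_xk_0(z)=J_0(rz/A),\qquad D_xk_1(z)=zJ_1(rB/z).
\]
Thus $k=\pi_0k_0/J_0(r)+\pi_1k_1/J_1(r)$ satisfies $Dk\ge c$ on $[A,B]$. Since $Dh_2\le c$ by (\ref{part}), Lemma \ref{lmax} gives $\Lambda(h_2)\le h_2(1)\le k(1)$. Therefore
\[
K_\pi^*\le c(1)+\Lambda(\rho)\le\sum_{i=0,1}\pi_i\Big(N_i+2+\frac{\ln(1+rN_i)}{J_i(r)}\Big),
\]
and Lemma \ref{lsep} completes the proof.
\end{proof}

\begin{Remark}\label{radd}
Let $b_i>1/I_i$, $i=0,1$. Taking $r$ large, we obtain
\begin{equation}\label{logb}
E_i\tau\le N_i+b_i\ln N_i+C,\qquad i=0,1,
\end{equation}
where $C$ depends only on $F_0,F_1,b_0,b_1$. In particular, both ratios $E_i\tau/N_i$ can be made to tend to $1$ whenever $N_0,N_1\to\infty$, with no moment conditions. For a fixed regular model, the asymptotic theory \cite{Kee,LL,PC} gives finer remainders. The bound (\ref{logb}) is instead uniform in $\alpha$, $\beta$ and in all the other controls.
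\end{Remark}

\section{Sharpness of the Bounds}\label{s7}

By Theorem \ref{tmain}, the factors $C_0,C_1$ are attainable in every model with finitely many controls if $1/C_0+1/C_1\le1$. We now prove the converse. The example is a perturbation of the classical search for an object hidden in one of two boxes; see \cite{CM} for a continuous-time model of this kind.

\begin{Theorem}
Let $C_0,C_1>0$ and $1/C_0+1/C_1>1$. There are error bounds $\alpha=\beta>0$ and a model with two controls and nondegenerate Bernoulli responses such that no $\delta\in\Delta(\alpha,\beta)$ satisfies $E_i\tau\le C_iN_i$ for both $i$.
\end{Theorem}

\begin{proof}
Put $t_i=C_{1-i}/(C_0+C_1)$. Then $t_0+t_1=1$ and $\sum_iC_it_i^2=C_0C_1/(C_0+C_1)<1$. Choose $\varepsilon>0$ so small that
\[
V=\sum_{i=0,1}C_it_i(1+t_i/\varepsilon)<1/\varepsilon .
\]
Since $1/\varepsilon<(1-e^{-\varepsilon})^{-1}$, there is $M$ with $\sum_{n=0}^Me^{-n\varepsilon}>V$. For a large integer $m$, let $\alpha=\beta=1/m$ and $\eta=1/m^2$. Let the controls and the responses take the values $0$ and $1$, with
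\[
f_i(0|i)=e^{-\eta-\varepsilon/t_i},\qquad f_i(0|1-i)=e^{-\eta}.
\]

Consider the procedure that always uses control $i$, accepts $H_i$ at the first response $1$, and accepts $H_{1-i}$ after $m$ zeros. Its error probabilities are at most $e^{-m\varepsilon}$ and $m\eta$, so it belongs to $\Delta(\alpha,\beta)$ for large $m$. Hence $N_i\le(1-e^{-\varepsilon/t_i})^{-1}\le1+t_i/\varepsilon$, and
\begin{equation}\label{up}
t_0C_0N_0+t_1C_1N_1\le V .
\end{equation}

Now take any $\delta\in\Delta(\alpha,\beta)$, and let $w_{i,n}=P_i(Y_1=\dots=Y_n=0\,|\,U)$. Given $U$, the controls used along the all-zero path are the same under both hypotheses. Whatever they are,
\[
t_0w_{0,n}+t_1w_{1,n}\ge w_{0,n}^{t_0}w_{1,n}^{t_1}=e^{-n(\varepsilon+\eta)} .
\]
Let $G$ be the event, determined by $U$, that $\delta$ would stop by stage $M$ along this path. For $n\le M$ we have $w_{i,n}\ge w=\exp\{-M(1+\varepsilon/\min_it_i)\}$, which does not depend on $m$. Either decision is wrong under one of the hypotheses, so $wP(G)\le\alpha+\beta=2/m$. Summing $P_i(\tau>n)$ over $0\le n\le M$, we obtain
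\[
t_0E_0\tau+t_1E_1\tau\ge\Big(1-\frac2{mw}\Big)\sum_{n=0}^Me^{-n(\varepsilon+\eta)} .
\]
For large $m$ this exceeds $V$. Together with (\ref{up}), this proves the theorem.
\end{proof}

Finally, neither coefficient in (\ref{logb}) can be taken below $1/I_i$. Let $F_0,F_1$ be any distributions with $0<I_0,I_1<\infty$. For $n\ge2$ consider the model with three controls $x,0,1$. Control $x$ has response distributions $F_0,F_1$. Control $i\in\{0,1\}$ gives a \emph{signal} with probability $1/n$ under $H_i$, never gives one under $H_{1-i}$, and otherwise returns a blank.

\begin{Theorem}
In this model $N_0,N_1\le n$ for all $\alpha,\beta>0$. Let $b_0,b_1>0$, with $b_i<1/I_i$ for at least one $i$, and let $C$ be any constant. For every sufficiently large $n$, and all $\alpha,\beta$ sufficiently small (depending on $n$), no $\delta\in\Delta(\alpha,\beta)$ satisfies (\ref{logb}).
\end{Theorem}

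\begin{proof}
Use control $i$ until the first signal and then accept $H_i$; accept $H_{1-i}$ after a sufficiently long run of blanks. This shows that $N_i\le n$.

By symmetry assume $b_0I_0<1$. Increasing $b_0$ and $b_1$ slightly absorbs $C$ into $b_i\ln n$. By Lemma \ref{lcomp}, it is then enough to exclude, for large $n$, a procedure with zero error probabilities and
\[
E_i\tau\le n+b_i\ln n,\qquad i=0,1 .
\]
Suppose there is one. Before the first signal the likelihood ratio is positive and finite, so stopping there with positive probability would produce an error. Thus, under both hypotheses, a signal almost surely occurs by time $\tau$. Let $M_i$ count the uses of control $i$ up to $\tau$. The expected number of signals up to $\tau$ under $P_i$ is $E_iM_i/n$. Hence $E_iM_i\ge n$, and
\begin{equation}\label{waste}
E_i(\tau-M_i)\le b_i\ln n .
\end{equation}

Let $m=\lceil n/\ln n\rceil$. Let $Q_i$ be the law of $(U,Y_1,\dots,Y_m)$ for the same control rules, when control $x$ has response distribution $F_i$ and controls $0$ and $1$ always return blanks. On $\cF_m$ we have $P_i\ge\theta Q_i$, where $\theta=(1-1/n)^m\to1$. In particular $Q_i(\tau>m)=1$. By (\ref{waste}), the $Q_i$-expected number of the first $m$ controls that differ from $i$ is at most $\theta^{-1}b_i\ln n$.

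Let $G$ be the event that at least half of the first $m$ controls equal $0$. By Markov's inequality, both $1-Q_0(G)$ and $Q_1(G)$ are $O(n^{-1}\ln^2n)$. Only control $x$ contributes to the divergence between $Q_0$ and $Q_1$. The chain rule and the data processing inequality therefore give
\[
\theta^{-1}b_0I_0\ln n\ge\KL(Q_0\|Q_1)\ge Q_0(G)\ln\frac1{Q_1(G)}-\ln2\ge(1-o(1))\ln n .
\]
For large $n$ this contradicts $b_0I_0<1$.
\end{proof}

\end{document}
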